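# Rank Bounds from Prices for the Penalized Conic Relaxation of Contingency-Constrained Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—The semidefinite programming (SDP) relaxation of security-constrained optimal power flow (SCOPF) has a solution of rank at most the treewidth plus one, and penalizing line losses is observed to lower the rank much further. This paper asks how large the rank can remain under a given penalty. We assume that the network is connected in each contingency and that Lagrange multipliers exist. The multipliers and the penalty assign a phase to every line. We prove that, in each contingency, every solution has rank at most $\max\{1,2\Theta/\pi\}$, where $\Theta$ is the sum of the absolute phases. If all lines have penalty coefficient $\varepsilon>0$ and the resistances, reactances and nodal prices are nonnegative, the rank is at most $\max\{1,T/(\pi\varepsilon)\}$, where $T$ sums the nodal price differences and congestion prices over the lines. This bound does not involve the treewidth, and it is tight within a factor of 8 at every rank. The proofs rest on a quantitative Perron–Frobenius theorem for Hermitian matrices on arbitrary connected graphs.

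## I. INTRODUCTION

Optimal power flow seeks a cheapest operating point of a power network, and SCOPF requires this point to withstand a list of outages. Both problems admit an SDP relaxation whose rank-1 solutions are globally optimal [1], [2]. The relaxation is exact under various conditions on the topology and the signs of the data [2]–[4], but it can fail on three buses [5].

For the inexact case, Madani, Ashraphijuo and Lavaei [6] offer two tools. The first is a theorem: some solution has rank at most the treewidth plus one. Related bounds use other graph parameters [7], [8] or the number of constraints [9]. The second tool, which builds on [10], is a heuristic: add the losses of some or all lines to the objective. On the Polish systems in [6], the theorem allows a rank of about 25, whereas the penalty yields rank 1 numerically.

The theorem does not explain the heuristic, because its bound is the same for every penalty. Later work selects line weights algorithmically [11], or guarantees rank 1 when a penalty is centered close enough to a regular feasible point [12]. To our knowledge, it has not been asked *how much rank a given loss penalty can leave*.

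In this paper, we bound that rank by the phases of the dual matrix. If a positive semidefinite matrix on a connected graph has negative entries on all edges, its nullity is at most 1 by the Perron–Frobenius theorem. This fact is used for resistive networks in [2]. We show that if the entries deviate from the negative axis by angles totaling $\Theta$, the nullity is at most $\max\{1,2\Theta/\pi\}$. The magnitudes and the diagonal are arbitrary, and the constant $2/\pi$ cannot be lowered. If only one low-rank solution is needed and no line has a zero dual entry, $\Theta$ can be replaced by the largest total phase around vertex-disjoint cycles. We then express the bound through prices, and through a sensitivity of the optimal cost that also limits the number of inexact contingencies.

The closest results that we know are the following. McRae and Boumal [13] bound the rank in synchronization problems using the ratio of the noise to the spectral gap of the graph. Our bound needs no spectral gap and permits constraints on off-diagonal entries. Erdős [14] bounds the ground state multiplicity of a magnetic Schrödinger operator on a compact surface in terms of its total field. Our bound is analogous but assumes no two-dimensional structure. Without control of the phases, the nullity is unbounded even on planar graphs [15]. Our proof borrows the radial isotropic position of Barthe and Forster [16], [17], and the energy argument for tensegrities [18].

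*Notations:* The imaginary unit is $\mathrm i$, the conjugate transpose is $(\cdot)^*$, and $\angle x\in[-\pi,\pi]$ is the argument of $x$. For a vector $\mu$ and an index set $\mathcal S$, we write $\mu(\mathcal S)=\sum_{l\in\mathcal S}\mu_l$. Graphs and cycles are simple. A sum over edges counts each edge once.

## II. PROBLEM FORMULATION

We use the model of [6]. The buses form the set $\mathcal N=\{1,\dots,n\}$, and $\mathcal L^{(r)}$ is the set of lines in contingency $r\in\mathcal C$, the base case included. Line $(l,m)$ has admittance $y_{lm}=y_{ml}\ne0$. The Hermitian matrix $\mathbf W^{(r)}$ replaces the outer product of the voltage vector, so the flow from $l$ toward $m$ is
$$S^{(r)}_{lm}=\big(W^{(r)}_{ll}-W^{(r)}_{lm}\big)y_{lm}^*.$$

**Penalized SDP relaxation:** Given coefficients $\varepsilon^{(r)}_{lm}\ge0$, minimize
$$f(\mathbf S_G)+\sum_{r\in\mathcal C}\sum_{(l,m)\in\mathcal L^{(r)}}\varepsilon^{(r)}_{lm}|y_{lm}|\big(W^{(r)}_{ll}+W^{(r)}_{mm}-2\,\mathrm{Re}\,W^{(r)}_{lm}\big)\tag{1}$$
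subject to
$$S^{(r)}_{G_k}-S_{D_k}=\sum_m S^{(r)}_{km}\tag{2a}$$
$$|S^{(r)}_{lm}|\le S^{(r)}_{lm;\max}\tag{2b}$$
$$\mathrm{Im}\big\{W^{(r)}_{lm}e^{-\mathrm i\varphi^{(r)}_{lm}}\big\}\le0\tag{2c}$$
$$\big(\mathbf S^{(r)}_G,\operatorname{diag}\mathbf W^{(r)}\big)_{r\in\mathcal C}\in\mathcal X\tag{2d}$$
$$\mathbf W^{(r)}\succeq0\tag{2e}$$
for all contingencies, buses and lines, where

- $f$ is a convex function of the complex generator outputs. It may include a reactive power penalty.
- (2b) and (2c) are the flow and angle limits. They apply in both directions of a line, with the same $S^{(r)}_{lm;\max}>0$ and $\varphi^{(r)}_{lm}\in[0,\pi/2]$. Either may be omitted.
- The convex set $\mathcal X$ encodes the generator limits, the voltage limits and the coupling between contingencies.

Every solution of the decomposed relaxation in [6] has a positive semidefinite completion. Bounds on the rank of every solution of (1)–(2) therefore apply to all of its bags as well.

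### A. Prices and the dual matrix

The Lagrangian is obtained by adding to (1), for each contingency, the terms below. We drop the superscript $r$ when it is fixed.

- For each bus: $\mathrm{Re}\{\lambda_k^*(S_{D_k}-S_{G_k}+\sum_mS_{km})\}$. The real and imaginary parts of $\lambda_k$ are the active and reactive nodal prices.
- For each direction of each line: $\mathrm{Re}\{\nu_{lm}^*S_{lm}\}-|\nu_{lm}|S_{lm;\max}$ and $\gamma_{lm}|y_{lm}|\,\mathrm{Im}\{W_{lm}e^{-\mathrm i\varphi_{lm}}\}$, with $\nu_{lm}\in\mathbb C$ and $\gamma_{lm}\ge0$.
- The term $-\operatorname{trace}\{\mathbf{AW}\}$, with $\mathbf A\succeq0$.

**Assumption 1.** *Each graph $(\mathcal N,\mathcal L^{(r)})$ is connected. The relaxation has a solution, and there are multipliers for which the infimum of the Lagrangian subject to (2d) equals the optimal value.*

Such multipliers exist under Slater's condition. We fix any one choice. The off-diagonal entries of $\mathbf W$ are free in this infimum, so their coefficients vanish. Thus $A_{lm}=0$ for distinct nonadjacent buses, and on each line
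$$A_{lm}=-|y_{lm}|(\varepsilon_{lm}+p_{lm}),\qquad p_{lm}=\tfrac12(z_{lm}+z_{ml}^*),\tag{3}$$
where
$$z_{lm}=(\lambda_l+\nu_{lm})\frac{y_{lm}}{|y_{lm}|}-\mathrm i\gamma_{lm}e^{\mathrm i\varphi_{lm}}.\tag{4}$$
Each added term is nonpositive at a feasible point, and hence zero at every solution. In particular, $\mathbf{AW}=0$.

Define the **price phase** of a line as $\theta_{lm}=\angle(\varepsilon_{lm}+p_{lm})$, chosen so that $\theta_{ml}=-\theta_{lm}$. If $A_{lm}=0$, set $|\theta_{lm}|=\pi$. For fixed prices, a large penalty turns this phase toward zero. We study three problems:

- Do the phases alone bound the rank?
- What does such a bound say about the penalty coefficient?
- How far can the bound be improved?

## III. PHASES AND LOW-RANK SOLUTIONS

In this section, $\mathcal G$ is any connected graph on $\mathcal N$ with real numbers $\theta_{lm}=-\theta_{ml}$ on its edges. A Hermitian matrix $\mathbf A$ *has phases $\theta$* if
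$$A_{lm}=-a_{lm}e^{\mathrm i\theta_{lm}},\qquad a_{lm}>0,$$
on the edges and its other off-diagonal entries are zero.

### A. Covers and lengths of cycles

For an oriented cycle $\Gamma$, let $\theta(\Gamma)$ be the sum of the phases along it, not reduced modulo $2\pi$. Let $\Theta$ be the sum of $|\theta_{lm}|$ over all edges. Let $\Phi$ be the maximum of $\sum_j|\theta(\Gamma_j)|$ over all families of vertex-disjoint cycles. Then $\Phi\le\Theta$ and $\Phi\le n\max|\theta_{lm}|$.

**Definition 1** (Cover). *A nonnegative vertex weighting $\mu$ is a cover if*
$$\mu(\Gamma)\ge\frac2\pi|\theta(\Gamma)|$$
*for every cycle with $|\theta(\Gamma)|\ge\pi$. Here $\mu(\Gamma)$ is the total weight of the vertices of $\Gamma$.*

The first lemma records two standard consequences of network duality [19].

**Lemma 1.** *The following statements hold:*

i) *There is a cover with $\mu(\mathcal N)=2\Phi/\pi$.*

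ii) *Let the edges have lengths $d_{lm}\ge0$, and suppose that every cycle has length $d(\Gamma)\ge|\theta(\Gamma)|$. Then some $h\in\mathbb R^n$ satisfies $|\theta_{lm}+h_m-h_l|\le d_{lm}$ on all edges.*

*Proof.* Put $\theta_{ll}=0$. Then $\Phi$ is the maximum of $\sum_l\theta_{l\sigma(l)}$ over permutations $\sigma$ sending each vertex to itself or to a neighbor. Duality for this assignment problem gives $\alpha,\beta$ with $\alpha_l+\beta_m\ge\theta_{lm}$ on all allowed pairs and $\sum_l(\alpha_l+\beta_l)=\Phi$. Take $\mu=\frac2\pi(\alpha+\beta)$.

For Part (ii), give the arc $l\to m$ the cost $d_{lm}-\theta_{lm}$. No directed cycle has negative cost. The shortest-path costs $h$ from a root satisfy $h_m\le h_l+d_{lm}-\theta_{lm}$ in both directions of each edge. $\square$

The next lemma is a variant of the scaling theorem in [16], [17].

**Lemma 2.** *Let $\mathbf v_1,\dots,\mathbf v_q\in\mathbb C^D$ and $\mu\ge0$ satisfy*
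$$\mu(\mathcal S)<\dim\operatorname{span}\{\mathbf v_j:j\in\mathcal S\}$$
*for every nonempty $\mathcal S$. Then there is an invertible $\mathbf M$ such that the unit vectors $\mathbf w_j=\mathbf{Mv}_j/\|\mathbf{Mv}_j\|$ satisfy $\sum_j\mu_j\mathbf w_j\mathbf w_j^*\prec\mathbf I$.*

*Proof.* All $\mathbf v_j$ are nonzero, and we may discard those with $\mu_j=0$. By Edmonds' theorem [19], the indicator vectors of the linearly independent subsets have convex hull
$$\{x\ge0:\ x(\mathcal S)\le\dim\operatorname{span}\{\mathbf v_j:j\in\mathcal S\}\text{ for all }\mathcal S\}.$$
The vector $\mu$ is interior to this polytope.

Let $\mathbf B(t)=\mathbf I+\sum_je^{t_j}\mathbf v_j\mathbf v_j^*$. The Cauchy–Binet formula gives $\det\mathbf B(t)=\sum_{\mathcal S}c_{\mathcal S}e^{t(\mathcal S)}$, where the sum is over the independent subsets and $c_{\mathcal S}>0$. Since $\mu$ is interior, $\log\det\mathbf B(t)-\mu^Tt$ tends to infinity with $\|t\|$. At a minimizer, $\mu_j=e^{t_j}\mathbf v_j^*\mathbf B^{-1}\mathbf v_j$. Taking $\mathbf M=\mathbf B^{-1/2}$ yields
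$$\sum_j\mu_j\mathbf w_j\mathbf w_j^*=\mathbf M(\mathbf B-\mathbf I)\mathbf M=\mathbf I-\mathbf B^{-1}\prec\mathbf I.\qquad\square$$

In this position, a cycle that carries much weight must be long. Length is measured by the Fubini–Study distance $\rho(\mathbf w,\mathbf w')=\arccos|\mathbf w^*\mathbf w'|$ between the complex lines spanned by unit vectors.

**Lemma 3.** *Suppose that unit vectors $\mathbf w_1,\dots,\mathbf w_q$ and weights $\mu_j\ge0$ satisfy $\sum_j\mu_j\mathbf w_j\mathbf w_j^*\prec\mathbf I$. With $\mathbf w_{q+1}=\mathbf w_1$,*
$$\sum_j\mu_j<\frac2\pi\max\Big\{\pi,\ \sum_j\rho(\mathbf w_j,\mathbf w_{j+1})\Big\}.$$

*Proof.* Denote the maximum by $\ell$. Join consecutive lines by shortest geodesics, and traverse the closed curve at unit speed, pausing if its length is less than $\pi$. This gives an $\ell$-periodic, 1-Lipschitz family of lines. Let $\mathbf P(t)$ be the orthogonal projection onto the line at time $t$, and define
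$$\mathbf Q=\frac2\pi\int_0^\ell\mathbf P(t)\,dt.$$
If the curve visits $\mathbf w_j$ at time $t_j$, then $\mathbf w_j^*\mathbf P(t_j+s)\mathbf w_j\ge\cos^2s$ for $|s|\le\pi/2$. This interval fits in one period, so $\mathbf w_j^*\mathbf Q\mathbf w_j\ge1$. Therefore
$$\sum_j\mu_j\le\operatorname{trace}\Big\{\mathbf Q\sum_j\mu_j\mathbf w_j\mathbf w_j^*\Big\}<\operatorname{trace}\{\mathbf Q\}=\frac{2\ell}\pi.\qquad\square$$

### B. Structure of the null space

Let $\mathbf A\succeq0$ have phases $\theta$, and let $\mu$ be a cover. For $\mathcal S\subseteq\mathcal N$, define
$$R(\mathcal S)=\dim\{\mathbf x|_{\mathcal S}:\mathbf{Ax}=0\}.$$
Choose a set $\mathcal Z$ that maximizes $\mu(\mathcal Z)-R(\mathcal Z)$ and is maximal under inclusion among the maximizers. Let $\mathcal K_1,\dots,\mathcal K_s$ be the components left after deleting $\mathcal Z$ from $\mathcal G$.

**Theorem 1.** *The following statements hold:*

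i) *The null vectors of $\mathbf A$ that vanish on $\mathcal Z$ have a basis $\mathbf x_1,\dots,\mathbf x_s$ in which the support of $\mathbf x_j$ is exactly $\mathcal K_j$. Hence $\dim\ker\mathbf A=R(\mathcal Z)+s$.*

ii) *For each $j$, $\mu(\mathcal K_j)<1$. Every $z\in\mathcal Z$ adjacent to $\mathcal K_j$ satisfies $\mu_z+\mu(\mathcal K_j)\ge2$.*

*Proof.* If a null vector vanishes on $\mathcal Z$, its quadratic form splits into nonnegative terms, one for each component. Its restriction to any component, extended by zero, is therefore a null vector. Fix a component $\mathcal K$, and let $D$ be the dimension of the space of null vectors supported in $\mathcal K$. Choose a basis of this space, and let $\mathbf v_l\in\mathbb C^D$ list the $l$th entries of the basis vectors.

*Step 1: choice of basis.* For nonempty $\mathcal S\subseteq\mathcal K$, the choice of $\mathcal Z$ gives
$$\mu(\mathcal S)<R(\mathcal Z\cup\mathcal S)-R(\mathcal Z)=\dim\operatorname{span}\{\mathbf v_l:l\in\mathcal S\}.\tag{5}$$
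In particular, $\mathbf v_l\ne0$ on $\mathcal K$. By Lemma 2, the basis can be chosen so that $\mathbf w_l=\mathbf v_l/\|\mathbf v_l\|$ satisfy $\sum_{l\in\mathcal K}\mu_l\mathbf w_l\mathbf w_l^*\prec\mathbf I$.

On each edge inside $\mathcal K$, put
$$\rho_{lm}=\rho(\mathbf w_l,\mathbf w_m),\qquad d_{lm}=\arccos\mathrm{Re}\{e^{\mathrm i\theta_{lm}}\mathbf w_l^*\mathbf w_m\}\in[\rho_{lm},\pi].$$
Summing $\mathbf x^*\mathbf{Ax}=0$ over the basis gives
$$\sum_{l\in\mathcal K}A_{ll}\|\mathbf v_l\|^2=2\sum a_{lm}\|\mathbf v_l\|\|\mathbf v_m\|\cos d_{lm},$$
where the second sum is over the edges inside $\mathcal K$. For real numbers $h_l$, let $\mathbf x(h)$ have entries $\|\mathbf v_l\|e^{\mathrm ih_l}$ on $\mathcal K$ and zero elsewhere. It follows that
$$\mathbf x(h)^*\mathbf A\mathbf x(h)=2\sum a_{lm}\|\mathbf v_l\|\|\mathbf v_m\|\big(\cos d_{lm}-\cos(\theta_{lm}+h_m-h_l)\big).\tag{6}$$

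*Step 2: every cycle $\Gamma$ in $\mathcal K$ satisfies $|\theta(\Gamma)|\le d(\Gamma)$, with strict inequality if some edge of $\Gamma$ has $\rho_{lm}>0$.*

Suppose first that $|\theta(\Gamma)|\ge\pi$. The cover property and Lemma 3 give
$$|\theta(\Gamma)|\le\tfrac\pi2\mu(\Gamma)<\max\{\pi,\rho(\Gamma)\}.$$
The maximum must be $\rho(\Gamma)$, which is at most $d(\Gamma)$.

Suppose next that $|\theta(\Gamma)|<\pi$, and let $l_1,\dots,l_q$ be the vertices of $\Gamma$. On the unit sphere of $\mathbb C^D=\mathbb R^{2D}$, consider
$$\mathbf w_{l_1},\quad e^{\mathrm i\theta_{l_1l_2}}\mathbf w_{l_2},\quad e^{\mathrm i(\theta_{l_1l_2}+\theta_{l_2l_3})}\mathbf w_{l_3},\quad\dots,\quad e^{\mathrm i\theta(\Gamma)}\mathbf w_{l_1}.$$
The spherical distances between consecutive points are the numbers $d_{lm}$. The endpoints are at distance $|\theta(\Gamma)|$, so the triangle inequality gives $|\theta(\Gamma)|\le d(\Gamma)$. In case of equality, all points lie on the unique shortest arc between the endpoints. That arc consists of multiples of $\mathbf w_{l_1}$, so $\rho$ vanishes along $\Gamma$.

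*Step 3: $D=1$.* Suppose that some edge has $\rho_{lm}>0$. By Step 2, its length $d_{lm}$ can be decreased slightly without violating any cycle inequality. Apply Lemma 1(ii) to the modified lengths. For the resulting $h$, every term of (6) is nonpositive and one is negative. This contradicts $\mathbf A\succeq0$.

Since $\mathcal K$ is connected, all $\mathbf v_l$ are therefore parallel. They span $\mathbb C^D$, so $D=1$. This proves Part (i), and (5) gives $\mu(\mathcal K)<1$.

*Step 4: neighbors of $\mathcal K$.* Suppose that an adjacent $z\in\mathcal Z$ has $\mu_z+\mu(\mathcal K)<2$. By the cover property, every cycle in $\mathcal K\cup\{z\}$ has $|\theta(\Gamma)|<\pi$. Give each edge between $z$ and $\mathcal K$ the length $\pi/2-\eta$. Cycles through $z$ have length at least $\pi-2\eta$, so Lemma 1(ii) applies to $\mathcal K\cup\{z\}$ for small $\eta>0$.

The resulting $h$ makes (6) nonpositive, and hence $\mathbf{Ax}(h)=0$. However,
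$$\mathrm{Re}\big\{e^{-\mathrm ih_z}(\mathbf{Ax}(h))_z\big\}=-\sum_{m}a_{zm}\|\mathbf v_m\|\cos(\theta_{zm}+h_m-h_z)<0,$$
where $m$ ranges over the neighbors of $z$ in $\mathcal K$. This contradiction completes the proof. $\square$

### C. Bounds on the rank

Theorem 1 suggests the following procedure for a matrix $\mathbf W\succeq0$ with $\mathbf{AW}=0$.

**Rank reduction algorithm:**

1) Choose a cover, and find $\mathcal Z$ and $\mathbf x_1,\dots,\mathbf x_s$.
2) Factor $\mathbf W=\mathbf{XX}^*$. Multiply $\mathbf X$ on the right by a unitary matrix to obtain $[\mathbf X_0\ \mathbf X_1]$, where $\mathbf X_0$ has at most $R(\mathcal Z)$ columns and $\mathbf X_1$ vanishes on the rows in $\mathcal Z$.
3) Write $\mathbf X_1=\sum_j\mathbf x_j\mathbf g_j^*$, and set $\mathbf x=\sum_j\|\mathbf g_j\|\mathbf x_j$.
4) Return $\mathbf W'=\mathbf X_0\mathbf X_0^*+\mathbf{xx}^*$.

Step 2 is possible because the columns of $\mathbf X$ are null vectors of $\mathbf A$. Step 3 is possible by Theorem 1(i).

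**Theorem 2.** *Let $\mathbf A\succeq0$ have phases $\theta$ on a connected graph.*

i) *$\dim\ker\mathbf A\le\max\{1,2\Theta/\pi\}$. This remains true if some edges have $A_{lm}=0$, provided that each of them is counted with $|\theta_{lm}|=\pi$.*

ii) *The output $\mathbf W'$ of the algorithm agrees with $\mathbf W$ on the diagonal and on all edges. Its rank is at most $\max\{1,\mu(\mathcal N)\}$, which equals $\max\{1,2\Phi/\pi\}$ for the cover of Lemma 1.*

*Proof.* Two cases are common to both parts. If $s=0$, then $\mathcal Z=\mathcal N$, and comparison with the empty set gives $\dim\ker\mathbf A=R(\mathcal N)\le\mu(\mathcal N)$. If $\mathcal Z=\emptyset$, then $\dim\ker\mathbf A=s=1$. In all other cases, each $\mathcal K_j$ has a neighbor $z_j\in\mathcal Z$.

We begin with Part (ii). The matrices $\mathbf X_1\mathbf X_1^*$ and $\mathbf{xx}^*$ can differ only at pairs of vertices in different components, and such pairs are not edges. Outside the two cases above, the choice of $\mathcal Z$ and Theorem 1(ii) give
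$$\mu(\mathcal Z)-R(\mathcal Z)\ge\mu_{z_1}-1\ge1-\mu(\mathcal K_1).$$
Hence $\operatorname{rank}\{\mathbf W'\}\le R(\mathcal Z)+1\le\mu(\mathcal N)$.

For Part (i), we subdivide the edges. For each edge with $A_{lm}\ne0$, introduce a vertex $z$ and add
$$\big|x_z-\sqrt{a_{lm}}\,(e^{-\mathrm i\theta_{lm}}x_l+x_m)\big|^2$$
to the form $\mathbf x^*\mathbf{Ax}$. This cancels the $(l,m)$ entry and creates two edges with phases $\theta_{lz}=\theta_{lm}$ and $\theta_{zm}=0$. For each edge with $A_{lm}=0$, introduce two vertices and add
$$|x_z-x_l-x_m|^2+|x_{z'}+x_l-x_m|^2.$$
The $(l,m)$ entry stays zero, $\theta_{lz'}=\pi$, and the other three new phases are zero.

The new matrix is positive semidefinite and has the same nullity, and its graph is connected. Give each new vertex $z$ the weight $\frac2\pi|\theta_{lz}|$, and give the old vertices weight zero. This is a cover of total weight $2\Theta/\pi$.

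Apply Theorem 1 to the new matrix, and again exclude the two initial cases. Since $\mu_{z_j}\ge2-\mu(\mathcal K_j)>1$, the vertex $z_j$ is new and has exactly two neighbors. Row $z_j$ of the matrix annihilates $\mathbf x_j$, whose support is $\mathcal K_j$. Both neighbors must therefore lie in $\mathcal K_j$. Consequently, $z_1,\dots,z_s$ are distinct, and
$$\mu(\mathcal Z)-R(\mathcal Z)\ge\sum_j\mu_{z_j}-s\ge s-\sum_j\mu(\mathcal K_j).$$
Thus the nullity $R(\mathcal Z)+s$ is at most $2\Theta/\pi$. $\square$

Applying Part (i) to $\lambda_{\max}(\mathbf H)\mathbf I-\mathbf H$ gives a quantitative form of the Perron–Frobenius theorem.

**Corollary 1.** *The largest eigenvalue of an irreducible Hermitian matrix $\mathbf H$ has multiplicity at most*
$$\max\Big\{1,\ \frac2\pi\sum_{l<m,\ H_{lm}\ne0}|\angle H_{lm}|\Big\}.$$

## IV. EFFECT OF THE LOSS PENALTY

We now return to SCOPF. Let $\Theta^{(r)}$ and $\Phi^{(r)}$ be computed from the price phases of contingency $r$.

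**Theorem 3.** *Under Assumption 1, the following statements hold:*

i) *Every solution of the penalized SDP relaxation satisfies $\operatorname{rank}\{\mathbf W^{(r)}\}\le\max\{1,2\Theta^{(r)}/\pi\}$ for all $r$.*

ii) *If no line has a zero dual entry, some solution satisfies $\operatorname{rank}\{\mathbf W^{(r)}\}\le\max\{1,2\Phi^{(r)}/\pi\}$ for all $r$.*

*Proof.* Part (i) follows from $\mathbf A^{(r)}\mathbf W^{(r)}=0$, (3) and Theorem 2(i). For Part (ii), apply the rank reduction algorithm to each contingency. It preserves every entry that occurs in (1) and (2a)–(2d). $\square$

The method of [6] labels each line as problematic or not. Theorem 3 gives a graded version: each line contributes $2|\theta_{lm}|/\pi\in[0,2]$ to the rank bound. The theorem holds for any set of penalized lines, including the empty set.

### A. A bound in terms of prices

Define the congestion price of a line as $\kappa_{lm}=|\nu_{lm}|+|\nu_{ml}|+\gamma_{lm}+\gamma_{ml}$, and let
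$$T^{(r)}=\sum_{(l,m)\in\mathcal L^{(r)}}\big(|\lambda^{(r)}_l-\lambda^{(r)}_m|+\kappa^{(r)}_{lm}\big).$$

**Corollary 2.** *Let Assumption 1 hold. Suppose that, in contingency $r$, every line has penalty coefficient $\varepsilon>0$ and nonnegative resistance and reactance, and that all active and reactive nodal prices are nonnegative. Then every solution satisfies*
$$\operatorname{rank}\{\mathbf W^{(r)}\}\le\max\Big\{1,\frac{T^{(r)}}{\pi\varepsilon}\Big\}.\tag{7}$$

*Proof.* We first show that $\mathrm{Re}\,z_{lm}\ge0$. The sign assumptions give $\mathrm{Re}\{\lambda_ly_{lm}\}\ge0$, and the last term of (4) has real part $\gamma_{lm}\sin\varphi_{lm}\ge0$.

If $\nu_{lm}\ne0$, complementary slackness shows that $\nu_{lm}$ is a positive multiple of $S_{lm}$ and that $|S_{lm}|=S_{lm;\max}\ge|S_{ml}|$. Put
$$a=W_{ll}-\mathrm{Re}\,W_{lm},\qquad b=W_{mm}-\mathrm{Re}\,W_{lm}.$$
Then $|a|\ge|b|$. Also, $a+b$ is the squared distance between the Gram vectors of $l$ and $m$, which is positive because $S_{lm}\ne0$. Hence $a>0$, and so $\mathrm{Re}\{\nu_{lm}y_{lm}\}>0$.

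It follows that $\mathrm{Re}\,p_{lm}\ge0$ and
$$|\theta_{lm}|\le\frac{|\mathrm{Im}\,p_{lm}|}{\varepsilon}=\frac{|\mathrm{Im}\{z_{lm}-z_{ml}\}|}{2\varepsilon}\le\frac{|\lambda_l-\lambda_m|+\kappa_{lm}}{2\varepsilon}.$$
Now use Theorem 3(i). $\square$

Thus rank $k\ge2$ requires a price variation of at least $\pi k\varepsilon$, whatever the size or treewidth of the network. These prices belong to the penalized problem and may grow with $\varepsilon$, so (7) does not assert that a large penalty always gives rank 1. Indeed, the relaxation can be feasible when SCOPF is not.

### B. A bound across contingencies

The next result needs no sign assumption, and its bound contains no multipliers. Given offsets $\zeta^{(r)}_{lm}=(\zeta^{(r)}_{ml})^*$, replace $W^{(r)}_{lm}$ by $W^{(r)}_{lm}+\zeta^{(r)}_{lm}/|y_{lm}|$ in (2a)–(2c). Denote the resulting optimal value by $v(\zeta)$. An offset changes the flow at each end of its line by $|\zeta^{(r)}_{lm}|$. Its imaginary part is a lossless transfer between the ends, and a positive real part credits back some of the line's loss.

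**Corollary 3.** *Let Assumption 1 hold, and let every line have penalty coefficient $\varepsilon>0$ in every contingency. Suppose that $\delta>0$ and $v(\zeta)\le v(0)+\Delta$ whenever all offsets have magnitude at most $\delta$ and nonnegative real part. Then every solution satisfies*
$$\sum_{r:\ \operatorname{rank}\{\mathbf W^{(r)}\}\ge2}\operatorname{rank}\{\mathbf W^{(r)}\}\le\frac{\Delta}{\varepsilon\delta}.$$
*In particular, at most $\Delta/(2\varepsilon\delta)$ contingencies have rank above 1.*

*Proof.* All sums below range over contingencies and lines. The offsets change the Lagrangian by a constant, so weak duality gives
$$v(\zeta)\ge v(0)-2\sum\mathrm{Re}\{p_{lm}^*\zeta_{lm}\}.$$
Let $q_{lm}=\min\{\mathrm{Re}\,p_{lm},0\}+\mathrm i\,\mathrm{Im}\,p_{lm}$. Choose $\zeta_{lm}=-\delta q_{lm}/|q_{lm}|$, or zero if $q_{lm}=0$. These offsets are admissible and yield $2\delta\sum|q_{lm}|\le\Delta$.

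If $|q_{lm}|<\varepsilon$, then $|\theta_{lm}|\le|\angle(\varepsilon+q_{lm})|\le\arcsin(|q_{lm}|/\varepsilon)$. Otherwise we use $|\theta_{lm}|\le\pi$. In both cases $|\theta_{lm}|\le\pi|q_{lm}|/\varepsilon$. Hence $\sum_r2\Theta^{(r)}/\pi\le\Delta/(\varepsilon\delta)$, and Theorem 3(i) applies. $\square$

## V. EXAMPLES

**3-vertex matrix:** Let $\mathbf A=\mathbf{bb}^*$ with $\mathbf b=(1,-1,1)^T$. Its phases are $0,0,\pi$, so $\Theta=\Phi=\pi$, and its nullity is 2. The projection onto its null space has rank 2 and is determined by its diagonal and edge entries. Both parts of Theorem 2 therefore fail if $2/\pi$ is replaced by a smaller constant.

**Networks with linear costs:** Consider a connected network with nonnegative resistances and reactances and no contingencies. Let the only limits be on voltage magnitudes, and let $f=\sum_lc_l\,\mathrm{Re}\,S_{G_l}$ with $c_l\ge0$. Under Assumption 1, $\lambda_l=c_l$ for every uniform penalty $\varepsilon>0$. The bound (7) is then known before solving:
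$$\operatorname{rank}\{\mathbf W\}\le\max\Big\{1,\frac1{\pi\varepsilon}\sum_{(l,m)}|c_l-c_m|\Big\}.$$
It decreases as $1/\varepsilon$ until it reaches 1, even when the treewidth is of order $n$.

**Networks of prescribed rank:** Fix $k\ge2$ and $\varepsilon>0$. We construct a lossless network with nonnegative prices for which every solution has rank $k$, while
$$\Phi\le k\pi,\qquad T<24k\varepsilon.$$
Theorem 3(ii) is therefore tight within a factor of 2, and (7) within a factor of $24/\pi<8$.

Fix all voltage magnitudes at 1, leave generation unrestricted, and use linear costs $c_l$ and the uniform penalty $\varepsilon$. With $y_{lm}=-\mathrm i|y_{lm}|$, $\lambda=c$ and $\nu=\gamma=0$, equation (3) gives
$$\theta_{lm}=\arctan\frac{c_m-c_l}{2\varepsilon}.$$
By continuity, some $t\in(0,1)$ satisfies $6\arctan t-\arctan6t=\pi$. The network has two kinds of lines:

- For $j=1,\dots,k$, join buses $j^+$ and $j^-$ by a path of seven lines whose buses have costs $0,2\varepsilon t,4\varepsilon t,\dots,12\varepsilon t,0$. Its total phase is $\pi$, and its price variation is $24\varepsilon t$.
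- For all $i<j$, $a\in\{i^+,i^-\}$ and $a'\in\{j^+,j^-\}$, add a bus $b$ of cost zero joined to $a$ and $a'$. These lines have phase zero. Give each the flow limit $|y|(1-1/\sqrt2)$.

The stated bounds on $\Phi$ and $T$ follow at once. Put $\sigma_j=x_{j^+}+x_{j^-}$, and define $\mathbf A$ by
$$\mathbf x^*\mathbf{Ax}=\sum_b\big|\sqrt2x_b-x_a-x_{a'}\big|^2-2\sum_{i<j}\mathrm{Re}\{\sigma_i^*\sigma_j\}+7k\sum_{\text{path lines}}\big|x_l-e^{\mathrm i\theta_{lm}}x_m\big|^2.$$
The $(a,a')$ entries cancel, so $\mathbf A$ has phases $\theta$ on this network. Choose each $|y_{lm}|$ so that (3) holds.

By Cauchy–Schwarz, the last term is at least $k\sum_j|\sigma_j|^2$. The middle term is at least $-(k-1)\sum_j|\sigma_j|^2$. Thus $\mathbf A\succeq0$, and its null vectors are characterized by
$$\sigma_j=0,\qquad\sqrt2x_b=x_a+x_{a'},\qquad x_l=e^{\mathrm i\theta_{lm}}x_m\ \text{ on the paths}.$$

On the feasible set, the objective equals $\operatorname{trace}\{\mathbf{AW}\}$ plus a constant. Consider a feasible $\mathbf W$ with $\mathbf{AW}=0$, and let $\pm\mathbf g_j$ be the Gram vectors of $j^\pm$. The constraints $W_{bb}=1$ force $\mathbf g_i^*\mathbf g_j=\mathrm i\tau_{ij}$ with $\tau_{ij}$ real. Then
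$$|1-W_{ab}|^2=(1-1/\sqrt2)^2+\tau_{ij}^2/2,$$
so the flow limits force $\tau_{ij}=0$. Conversely, orthonormal vectors $\mathbf g_j$ give a feasible $\mathbf W$ with $\mathbf{AW}=0$. The chosen multipliers therefore satisfy Assumption 1, and every solution has rank exactly $k$.

## VI. CONCLUSIONS

This paper relates the rank of the SDP relaxation of SCOPF to its loss penalty. For connected networks with Lagrange multipliers, any rank above 1 is at most $2/\pi$ times the total price phase. Under a uniform penalty and the sign conditions of Corollary 2, it is at most the total price variation divided by $\pi\varepsilon$. The examples show that linear growth is unavoidable. The constant $2/\pi$ in Theorem 2 is attained at rank 2. For large ranks, the best constant multiplying $\Phi$ lies between $1/\pi$ and $2/\pi$, and we have not determined it.
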